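# Without a Fusion Center, a Bounded Distributed Set-Membership Filter Need Not Have a Bounded Finite-Complexity Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical Distributed Set-Membership Filtering (DSMFing) predicts, updates and intersects set estimates. Its boundedness theory assumes exact set operations, whereas an implementation must wrap each estimate in a set of limited complexity. We show that this gap cannot be closed in general. On every strongly connected graph in which no sensor hears all the others, we construct a linear time-invariant system with bounded noises and some noise-free measurement channels. For this system the exact filter is bounded, but every implementation in any fixed semialgebraic family of sets diverges. This covers ellipsoids, zonotopes and constrained zonotopes of any fixed order, with any reduction rule. For controllable, collectively detectable systems with nondegenerate symmetric convex noise ranges, we classify connected undirected graphs. A fixed representation can keep the worst-case asymptotic diameter within a system-independent factor of the exact one, in each dimension, if and only if some sensor hears all the others. Without such a sensor, constrained zonotopes can need $2^{\Omega(n^{1/3})}$ generators in dimension $n$.

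## I. Introduction

A Distributed Set-Membership Filter (DSMF) gives each sensor in a network a set that is guaranteed to contain the state of a plant. Existing results fall into two groups.

- **Exact DSMFs:** Li, Cong, Wang, Guay and Dong [1] formulated the classical recursion of prediction, update and fusion by intersection. Extending the observation-information tower of [2], they proved that it is asymptotically bounded under a condition weaker than collective detectability. Their recursion uses exact set operations, so the description of an estimate keeps growing.
- **Finite-complexity DSMFs:** Practical designs enclose the estimates in zonotopes [3], [4] or ellipsoids [5] and optimize the enclosure at each step. Constrained zonotopes [6] allow finer enclosures. Enclosure errors re-enter the recursion, which is the wrapping effect.

The wrapping effect is the motivation of [1], and it raises a question that links the two groups. Can a sufficiently rich representation, with a sufficiently good reduction rule, always preserve the boundedness and approximate accuracy of the exact filter?

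The closest earlier results concern other settings. Kühn [8] designed zonotopic reductions that suppress exponential wrapping in reachability computations. Combastel and Zolghadri [7] observed that peer-to-peer communication destroys dependencies between uncertainties, and retained them by labelling noise symbols. Ahmadi and Jungers [10], building on Kozyakin [9], showed that stable switched systems can require Lyapunov functions of arbitrarily high complexity. We are not aware of a lower bound for DSMFing that holds across set representations.

We answer the question negatively and identify the responsible property of the graph. Call a sensor a *fusion center* if it hears every sensor directly. The contributions are as follows.

- On every strongly connected graph without a fusion center, there is one time-invariant system for which the exact DSMF is bounded and **all** implementations of fixed semialgebraic complexity diverge (Theorem 1). The system has some noise-free measurement channels and two unobservable integrators.
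- For regular systems (Definition 2) on a connected undirected graph, the loss due to wrapping can be bounded uniformly in each dimension if and only if there is a fusion center (Theorem 2). The same condition decides whether the exact DSMF is optimal.
- On every strongly connected graph without a fusion center, there are regular systems with short rational matrix entries on which constrained zonotopes need $2^{\Omega(n^{1/3})}$ generators (Theorem 3).

The lower bounds concern filters that enclose the classical recursion. For regular systems, forwarding measurements avoids them (Corollary 1).

The proofs use several known ideas. Pairing a rotation with a rank-one matrix comes from [9], [10]. Iterated Minkowski sums of linear images were studied by Protasov [11]. Spreading a quantity over several sensors is additive secret sharing. Theorem 3 rests on the extension-complexity bound of [12]. Our positive results use Kalman-type enclosures, which go back to [13], and are in the spirit of the comparison of peak and RMS gains in [14].

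Sections II and III give the preliminaries and the problem. Section IV states the results, and Section V works through an example. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$. The unit ball is $\mathbb D$, and $\mathbb I$ is the cube $[-1,1]^d$ of the appropriate dimension. Sums and differences of sets are taken elementwise. The diameter of $\mathcal S$ is $D(\mathcal S)$, and its support function is $h_{\mathcal S}(v)=\sup_{s\in\mathcal S}v^\top s$. A set is *symmetric* if $\mathcal S=-\mathcal S$. For $0\in\mathcal S$, put
$$\operatorname{core}\mathcal S=\{s:[-s,s]\subseteq\mathcal S\},\qquad \ell(\mathcal S)=\sup\{\|s\|:s\in\operatorname{core}\mathcal S\}.$$

### B. Set Representations

**Definition 1 (Representation).** A representation in $\mathbb R^n$ is a family of sets $\{x:(x,\theta)\in\Sigma\}$, indexed by $\theta\in\mathbb R^d$, where $\Sigma\subseteq\mathbb R^{n+d}$ is a fixed semialgebraic set.

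Examples are boxes, ellipsoids, polytopes with boundedly many facets, constrained zonotopes with boundedly many generators, and polynomial zonotopes of bounded order and degree. Unions of boundedly many such sets also qualify.

We use two standard facts [15].

- **(R1)** A fixed first-order formula over the real field, applied to members of representations and to real parameters, defines a representation. This covers finite intersections, affine images, sections, cores and closed convex hulls.
- **(R2)** The members of a representation in $\mathbb R$ have a uniformly bounded number of connected components.

## III. System Model and Problem Description

Consider
$$x_{k+1}=Ax_k+Bw_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i\in V=\{1,\dots,N\},\tag{1}$$
with nonsingular $A\in\mathbb R^{n\times n}$. The initial state and the noises range over fixed compact, convex, symmetric sets $\mathcal X^{\rm in}$, $\mathcal W$ and $\mathcal V_i$. A *run* is a choice of initial state and noises. In the *zero run* they all vanish.

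A source component receives nothing from outside and can be studied alone. We therefore take the communication graph $G$ to be strongly connected. Let $\mathcal M_i$ consist of $i$ and its in-neighbors, so that $i$ is a fusion center when $\mathcal M_i=V$. Let $\operatorname{dist}(j,i)$ be the length of a shortest path from $j$ to $i$.

**Definition 2 (Regular System).** System (1) is regular if $\mathcal X^{\rm in}$, $\mathcal W$ and all $\mathcal V_i$ have nonempty interiors, $(A,B)$ is controllable, and $(A,\operatorname{col}(C_1,\dots,C_N))$ is detectable.

Put $\mathcal X_k^j=\{x:y_k^j-C_jx\in\mathcal V_j\}$. The exact filter of [1] computes the beliefs $\mathcal B_i(k)$ as follows.

> **Algorithm 1 (Classical DSMFing [1]).** Start from $\mathcal B_j^-(0)=\mathcal X^{\rm in}$.
>
> 1. *Prediction* ($k>0$): $\mathcal B_j^-(k)=A\mathcal B_j(k-1)+B\mathcal W$.
> 2. *Update and fusion:* $\mathcal B_i(k)=\bigcap_{j\in\mathcal M_i}\big(\mathcal X_k^j\cap\mathcal B_j^-(k)\big)$.

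**Definition 3 (Implementation).** An implementation assigns to each measurement sequence sets $\hat{\mathcal B}_i(k)$ such that
$$\hat{\mathcal B}_i(k)\supseteq\bigcap_{j\in\mathcal M_i}\big(\mathcal X_k^j\cap\hat{\mathcal B}_j^-(k)\big),\tag{2}$$
where $\hat{\mathcal B}_j^-(0)=\mathcal X^{\rm in}$ and $\hat{\mathcal B}_j^-(k)=A\hat{\mathcal B}_j(k-1)+B\mathcal W$. It has *finite complexity* if all $\hat{\mathcal B}_i(k)$ belong to one representation.

Replacing any steps of Algorithm 1 by outer bounds gives an implementation. Our lower bounds do not restrict how the enclosures are selected. They may vary with time and use full knowledge of the network.

The *optimal belief* $\mathcal B_i^*(k)$ is the set of states $x_k$ consistent with all measurements that can have reached sensor $i$. These are the $y_t^j$ with $t\le k$ and $\operatorname{dist}(j,i)\le k-t+1$. For each kind of belief, write
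$$\bar D_i(\mathcal B)=\sup_{\text{runs}}\ \limsup_{k\to\infty}D(\mathcal B_i(k)).$$

We ask whether finiteness of $\bar D_i(\mathcal B)$ passes to some finite-complexity implementation, and whether the ratio $\bar D_i(\hat{\mathcal B})/\bar D_i(\mathcal B)$ can be controlled.

## IV. The Wrapping Effect in Distributed Set-Membership Filtering

Section IV-A shows that, without a fusion center, Algorithm 1 can be made to iterate a map $\mathcal S\mapsto T_1\mathcal S+T_2\mathcal S$. Section IV-B gives two results on enclosures. Section IV-C states the theorems.

### A. Split Systems

**Definition 4 (Split).** A split of $G$ consists of sensors $a,a'$, a nonempty set $M\subseteq\mathcal M_a$, and a sensor $b\in\mathcal M_{a'}$, such that no $\mathcal M_i$ contains $M\cup\{b\}$.

Necessarily $a\ne a'$ and $b\notin M$. Fix $b_0\in M$, and put
$$L=\max\{\operatorname{dist}(a,a'),\operatorname{dist}(a',a)\},\qquad \tau=L+1.$$

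Every graph without a fusion center has a split: choose $a$ with $|\mathcal M_a|$ maximal, and take $M=\mathcal M_a$ and $a'=b\notin\mathcal M_a$. If $G$ is undirected with diameter at least 3, a shortest path $b_0,a,a',b$ gives a split with $M=\{b_0\}$ and $L=1$.

A *split system* is specified by matrices $T_1,T_2\in\mathbb R^{n_z\times n_z}$ and a noise level $\sigma\ge0$. It has three optional ingredients: a subspace $\mathcal E\subseteq\mathbb R^{n_z}$, a constraint matrix $\Lambda$, and an integrator state $\zeta$ with input matrix $\Theta$. By default, $\mathcal E=\{0\}$, $\Lambda=0$, and $\zeta$ is absent.

The state is $x=(\xi,\zeta)$, where
$$\xi=\big(z;\ u=(u_j)_{j\in M\cup\{b\}};\ p_1,\dots,p_L;\ q_1,\dots,q_L\big)$$
and each block lies in $\mathbb R^{n_z}$. The dynamics are
$$\begin{aligned}
p_1^+&=\textstyle\sum_{j\in M}u_j,& p_{l+1}^+&=p_l,& z^+&=p_L+q_L,\\
q_1^+&=u_b,& q_{l+1}^+&=q_l,& \zeta^+&=\zeta+\Theta z,\\
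u^+&=\Psi\xi+w,
\end{aligned}\tag{3}$$
where $\Psi\xi=\operatorname{col}\big(z,(u_j)_{j\in M\setminus\{b_0\}},p_L\big)$. Take $\mathcal W=2\mathbb I$ and $\mathcal X^{\rm in}=\mathbb I$. Every block of $x$ can be recovered from $Ax$, so $A$ is nonsingular.

Every sensor measures $\xi$ with noise in $\mathbb I$. There are also *precise measurements*, with noise in $\sigma\mathbb I$. In the following table, $\Xi$ is the orthogonal projector onto $\mathcal E^\perp$.

| Sensor | Precisely measured quantity |
|---|---|
| $b_0$ | $\Xi(u_{b_0}-T_1z)$ |
| $j\in M\setminus\{b_0\}$ | $u_j$ |
| $b$ | $u_b-T_2z$ |
| every sensor | $\Lambda z$ |

Let $A_0$ be $A$ with the term $\Psi\xi$ removed. If $\zeta$ is absent, then $A_0$ is nilpotent and $[A_0\ B]$ has full row rank, so $(A_0,B)$ and $(A,B)$ are controllable. If also $\sigma>0$, the system is regular, and each sensor alone observes it.

Let $\mathcal Z_k$ be the set of $z$-blocks of $\big(\mathcal B_a(k)-\mathcal B_a(k)\big)\cup\big(\mathcal B_{a'}(k)-\mathcal B_{a'}(k)\big)$.

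**Proposition 1 (Outer Bound for the Exact Filter).** *In every run of a split system, $\mathcal Z_k\subseteq2\mathbb I$, $\Lambda\mathcal Z_k\subseteq2\sigma\mathbb I$, and*
$$\mathcal Z_{k+\tau}\subseteq T_1\mathcal Z_k+T_2\mathcal Z_k+\mathcal E+2N\sigma\mathbb I.\tag{4}$$

*Proof:* See Appendix A. ∎

Now take any implementation, in the zero run. Write $x(z,\zeta)$ for the state with the given $z,\zeta$ and all other blocks zero. For $k\ge1$, define
$$\mathcal Y_k=\Big\{(z,\zeta):\ x(z,\zeta)=A_0x'\text{ for some }x'=(\xi',\zeta')\in\bigcap_{i\in V}\hat{\mathcal B}_i(k-1)\text{ with }\xi'\in\mathbb I\Big\}.$$
If the implementation has finite complexity, all $\mathcal Y_k$ belong to one representation, by (R1).

**Proposition 2 (Inner Bound for Every Implementation).**

*(i) $\mathcal Y_1\supseteq\mathbb I\times\{0\}$.*

*(ii) Let $(z_1,\zeta),(z_2,\zeta)\in\mathcal Y_k$ with $\Lambda z_1=\Lambda z_2=0$ and $\Theta z_1=\Theta z_2$. Let $p\in T_1z_1+\mathcal E$ and $q=T_2z_2$. If $z_1,z_2,p,q,T_1z_2\in\frac12\mathbb I$, then*
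$$(p+q,\ \zeta+\Theta z_1)\in\mathcal Y_{k+\tau}.$$

*(iii) If $(z,\zeta)\in\mathcal Y_k$, $\Lambda z=0$ and $z,T_1z,T_2z\in\mathbb I$, then every $\hat{\mathcal B}_i(k)$ contains the state obtained from $x(z,\zeta)$ by setting $u_{b_0}=T_1z$ and $u_b=T_2z$.*

*Proof:* See Appendix A. ∎

In (ii), $z_1$ and $z_2$ may differ. No sensor hears all the precise measurements at once, so the network loses the fact that they refer to the same $z$.

### B. Two Results on Enclosures

Let $R$ be the planar rotation through $\vartheta=\arccos(3/5)$, an irrational multiple of $\pi$. Define
$$U_1=\tfrac12R,\qquad U_2=\beta e_1e_1^\top,\qquad \beta^{-1}=\sum_{j\ge0}2^{-j}|\cos j\vartheta|,$$
and $\Phi\mathcal S=U_1\mathcal S+U_2\mathcal S$. Exact iteration of $\Phi$ preserves a measure of size (Lemma 1). Iteration with enclosures does not.

**Proposition 3 (Forced Growth).** *For every representation in $\mathbb R^2$ there is an integer $\nu$ with the following property. Let $r>0$, and let $\mathcal S_0\ni0,\mathcal S_1,\dots,\mathcal S_\nu$ be members with $\mathcal S_{t+1}\supseteq\Phi(\mathcal S_t\cap r\mathbb D)$. If $\ell(\mathcal S_t)\le r$ for all $t$, then $\ell(\mathcal S_\nu)\ge4\ell(\mathcal S_0)$. In all cases,*
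$$\ell(\mathcal S_\nu)\ge\min\{4\ell(\mathcal S_0),\,2^{-\nu}r\}.\tag{5}$$

*Proof:* See Appendix B. ∎

The next result applies when all measurements are processed together. Let $\mathcal R_k$ be the set of states $x_k$ consistent with zero measurements at all sensors before time $k$. Put $c_n=\sqrt n\,9^n$. An *ellipsoidal cylinder* is a set $\{x:\|Q(x-c)\|\le1\}$, where $Q$ may be singular.

**Proposition 4 (Enclosure of Common Information).** *For a regular system, one can compute recursively from the measurements before time $k$ a set $\mathcal P_k$, an intersection of $n$ ellipsoidal cylinders, such that*
$$\mathcal P_0\supseteq\mathcal X^{\rm in},\qquad \mathcal P_{k+1}\supseteq A\Big(\mathcal P_k\cap\bigcap_{j\in V}\mathcal X_k^j\Big)+B\mathcal W.$$
*In every run, $\mathcal P_k-\mathcal P_k\subseteq2c_n\mathcal R_k$ for all large $k$.*

*Proof:* See Appendix C. ∎

### C. Boundedness and Accuracy of Implementations

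**Theorem 1 (Loss of Boundedness).** *Let $G$ be strongly connected with no fusion center. There is a system (1) on $G$, with box ranges and some noise-free measurement channels, such that:*

*(i) Algorithm 1 satisfies $\bar D_i(\mathcal B)<\infty$ for all $i$;*

*(ii) every finite-complexity implementation satisfies $D(\hat{\mathcal B}_i(k))\to\infty$ for all $i$ in the zero run.*

*If $G$ is undirected with diameter at least 3, one can take $n=72$.*

*Proof:* See Appendix D. ∎

The system is fixed before the representation is chosen. It is not regular. For regular systems, the obstruction appears as an arbitrarily large loss of accuracy.

**Theorem 2 (Classification of Undirected Graphs).** *For a connected undirected graph $G$, the following are equivalent.*

*(a) $G$ has a fusion center.*

*(b) $\mathcal B_i(k)=\mathcal B_i^*(k)$ for every system, run, sensor and time.*

*(c) For each $n$ there is $c<\infty$ such that $\bar D_i(\mathcal B)\le c\bar D_i(\mathcal B^*)$ for every regular system of order $n$ and every $i$.*

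*(d) For each $n$ there are a representation and $c<\infty$ such that every regular system of order $n$ has an implementation in that representation with $\bar D_i(\hat{\mathcal B})\le c\bar D_i(\mathcal B)$ for every $i$.*

*Under (a), statement (d) holds with $c=c_n$ and intersections of $n+1$ ellipsoidal cylinders. Statements (c) and (d) also fail on every strongly connected directed graph without a fusion center. On undirected graphs of diameter at least 3, they fail for $n=5$ and $n=10$, respectively.*

*Proof:* See Appendix E. ∎

Theorems 1 and 2 use systems tuned to, or very near, a critical gain. For constrained zonotopes, an inverse-polynomial margin suffices.

**Theorem 3 (Size of Constrained Zonotopes).** *Fix a strongly connected $G$ with no fusion center. There is $c>0$ such that, for all large $m$, there are matrices $A,B,C_i$ with $n=O(m^3)$ and rational entries of $O(\log m)$ bits, a sensor $a$, and a linear functional $\eta$ with the following property. For every $\sigma\in(0,1]$ there are box ranges that make the system regular, and:*

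*(i) in every run, the interval $\eta(\mathcal B_a(k))$ has length $O(m^5\sigma)$ after $O(m^3\log(m/\sigma))$ steps;*

*(ii) for every implementation by constrained zonotopes with at most $2^{cm}$ generators, $\eta(\hat{\mathcal B}_i(k))$ has length at least 1 for all $i$ and infinitely many $k$ in the zero run.*

*Proof:* See Appendix F. ∎

These losses come from the recursion (2). The graph itself permits accurate estimation with finite memory.

**Corollary 1.** *Let $G$ be strongly connected with diameter $\rho$, and let the system be regular and known to all sensors. There is a filter that forwards measurements, stores one set $\mathcal P_k$ and at most $(\rho+1)N$ measurements per sensor, and outputs sets containing $\mathcal B_i^*(k)$ with asymptotic diameter at most $c_n\bar D_i(\mathcal B^*)$.*

*Proof:* For $k<\rho$, sensor $i$ outputs $\mathcal B_i^*(k)$. For $k\ge\rho$, it can compute $\mathcal P_{k-\rho}$. It outputs the endpoints of all trajectories that start in this set at time $k-\rho$ and agree with the measurements it has received for times $k-\rho,\dots,k$.

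For large $k$, divide the difference of two such trajectories by $2c_n$. The result starts in $\mathcal R_{k-\rho}$ and agrees with zero measurements. Its endpoint thus lies in the symmetric set $\mathcal B_i^*(k)$ of the zero run. ∎

**Remark 1.** The zero run is not special. Suppose the initial state and noises stay within $\lambda<1$ times their ranges. Then the sets $(\hat{\mathcal B}_i(k)-x_k)/(1-\lambda)$ satisfy (2) with zero measurements, so the lower bounds persist up to the factor $1-\lambda$.

**Remark 2.** Performing $r$ fusion rounds per sample is Algorithm 1 on the $r$th power of $G$. On an undirected graph, the lower bounds therefore apply whenever $r$ is smaller than the radius.

## V. Example

Take the path $1-2-3-4$ and blocks $z,u_1,u_4,p,q\in\mathbb R^2$, with
$$z^+=p+q,\quad p^+=u_1,\quad q^+=u_4,\quad u_1^+=z+w^{(1)},\quad u_4^+=p+w^{(2)}.$$
Every sensor measures each coordinate to within 1. Sensors 1 and 4 also measure, to within $\sigma$,
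$$u_1-\gamma\begin{bmatrix}0.3&-0.4\\0.4&0.3\end{bmatrix}z\qquad\text{and}\qquad u_4-\gamma\begin{bmatrix}\beta&0\\0&0\end{bmatrix}z,$$
where $\beta\approx0.639$. For each $\gamma\in(0,1)$, the exact filter at sensors 2 and 3 eventually determines $z$ to within $O(\sigma)$.

Suppose the beliefs are wrapped in boxes. While $\operatorname{core}\mathcal Y_k$ lies in $\frac12\mathbb D$, Proposition 2 shows that every two steps its half-widths are multiplied by at least
$$\gamma\begin{bmatrix}0.3+\beta&0.4\\0.4&0.3\end{bmatrix}.$$
The spectral radius is about $1.131\gamma$. At $\gamma=0.9$, boxes therefore leave an uncertainty of order 1 in $z$, however small $\sigma$ is. Appendix E shows that every representation fails in this way for some $\gamma<1$. Adding the edge $2-4$ creates a fusion center, and the positive part of Theorem 2 then applies.

## VI. Conclusion

Without a fusion center, neither the boundedness nor the accuracy of the exact classical DSMF transfers in general to finite-complexity implementations. For regular systems on undirected graphs, a fusion center is exactly what a uniform accuracy guarantee requires.

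These are worst-case statements about constructed systems. They do not cover filters that leave (2) by forwarding measurements or labelled noise symbols. We have not optimized $c_n$, and we have not classified directed graphs that have a fusion center.

## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* Put $\Delta_i(k)=\mathcal B_i(k)-\mathcal B_i(k)$. For $j\in\mathcal M_i$, Algorithm 1 gives
$$C_j\Delta_i(k)\subseteq2\mathcal V_j,\qquad \Delta_i(k+1)\subseteq A\Delta_j(k)+2B\mathcal W.\tag{6}$$
The first inclusion proves the bounds on $\mathcal Z_k$ and $\Lambda\mathcal Z_k$. Since $M\subseteq\mathcal M_a$, it also shows that every element of $\Delta_a(k)$ satisfies
$$\sum_{j\in M}u_j\in T_1\mathcal Z_k+\mathcal E+2|M|\sigma\mathbb I.$$

Let $i\in\{a,a'\}$. Apply the second inclusion $L$ times along a path from $a$ to $i$, padded with self-loops. As $B$ acts only on $u$, the $p_L$-block of every element of $\Delta_i(k+L)$ lies in the set just displayed.

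Starting from $a'$ shows likewise that its $q_L$-block lies in $T_2\mathcal Z_k+2\sigma\mathbb I$. One more application of (6), with $j=i$, gives (4). ∎

*Proposition 2.* We use the following observation.

$(*)$ If $x'=(\xi',\zeta')$ lies in all beliefs at time $k-1$ and $\xi',u\in\mathbb I$, then $A_0x'+Bu$ lies in every $\hat{\mathcal B}_j^-(k)$.

Indeed, $w=u-\Psi\xi'$ belongs to $\mathcal W$.

For (i), consider the state whose only nonzero block is $p_L=z\in\mathbb I$. It lies in $\mathcal X^{\rm in}$, agrees with all zero measurements, and is mapped to $x(z,0)$ by $A_0$. Statement (iii) follows from $(*)$, because the indicated state agrees with all zero measurements.

For (ii), fix a sensor $i$. By Definition 4, one of the following cases applies.

- If $b\notin\mathcal M_i$, take $x(z_1,\zeta)$ and set $u_{b_0}=p$ and $u_b=q$. This state agrees with every sensor except possibly $b$.
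- If some $j\in M$ is outside $\mathcal M_i$, take $x(z_2,\zeta)$ and set $u_{b_0}=T_1z_2$ and $u_b=q$. Then add $p-T_1z_2$ to $u_j$. This state agrees with every sensor except possibly $j$.

In either case $u\in\mathbb I$, so $(*)$ and (2) place the state in $\hat{\mathcal B}_i(k)$.

Both states have the same image $x^{(1)}$ under $A_0$. It has $p_1=p$, $q_1=q$, integrator value $\zeta+\Theta z_1$, and all other blocks zero. Choosing $w=-\Psi\xi$ at each sensor puts $x^{(1)}$ in every $\hat{\mathcal B}_i^-(k+1)$. It agrees with all measurements, so it lies in all beliefs at time $k+1$.

By $(*)$ with $u=0$, the state $A_0^{l-1}x^{(1)}$ lies in all beliefs at time $k+l$ for $1\le l\le L$. Finally, $A_0^Lx^{(1)}=x(p+q,\zeta+\Theta z_1)$. ∎

## Appendix B: Proof of Proposition 3

Here $\mathcal K$ denotes a nonempty compact convex symmetric subset of $\mathbb R^2$. Define
$$\varphi(\mathcal K)=\sum_{j\ge0}2^{-j}h_{\mathcal K}(R^{-j}e_1).$$

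**Lemma 1.** *The functional $\varphi$ is additive, positively homogeneous, continuous, and strictly increasing under inclusion. It satisfies $c_0\ell\le\varphi\le2\ell$ for some $c_0>0$, and $\varphi(\Phi\mathcal K)=\varphi(\mathcal K)$.*

*Proof:* All claims but the last follow from the properties of support functions and the density of the directions $R^{-j}e_1$. Since
$$h_{\Phi\mathcal K}(v)=\tfrac12h_{\mathcal K}(R^{-1}v)+\beta|e_1^\top v|\,h_{\mathcal K}(e_1),$$
summation gives $\varphi(\Phi\mathcal K)=\big(\varphi(\mathcal K)-h_{\mathcal K}(e_1)\big)+h_{\mathcal K}(e_1)$. ∎

A *kink* of $\mathcal K$ is a point at which the convex function $g_{\mathcal K}(s)=h_{\mathcal K}((1,s)^\top)$ is not differentiable.

**Lemma 2.** *For each representation there is $m_0$ such that every Hausdorff limit of its members $\mathcal K$ has at most $m_0$ kinks.*

*Proof:* By (R1) and (R2), there is $m_0$ such that
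$$\{s:\ g_{\mathcal K}(s+\delta)+g_{\mathcal K}(s-\delta)-2g_{\mathcal K}(s)>\epsilon\delta\}\tag{7}$$
has at most $m_0$ components, for all members $\mathcal K$ and all $\delta,\epsilon>0$.

Suppose a limit has $m_0+1$ kinks. Choose a point of differentiability between each consecutive pair, and choose $\epsilon$ below all these slope jumps. For small $\delta$, the second difference exceeds $\epsilon\delta$ at the kinks and is below $\epsilon\delta$ at the intermediate points. These finitely many strict inequalities also hold for nearby members. For them, (7) has at least $m_0+1$ components, a contradiction. ∎

By (R1), the closed convex hulls of cores of members of the given representation, and their dilates, form a representation $\mathfrak K$. Take its $m_0$ and put $\nu_0=m_0+3$.

*Step 1:* There is $\theta>1$ such that every chain $\mathcal K_0,\dots,\mathcal K_{\nu_0}$ in $\mathfrak K$ with $\mathcal K_{t+1}\supseteq\Phi\mathcal K_t$ satisfies $\varphi(\mathcal K_{\nu_0})\ge\theta\varphi(\mathcal K_0)$.

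Otherwise there are chains with $\varphi(\mathcal K_0)=1$ and $\varphi(\mathcal K_{\nu_0})\to1$. They are uniformly bounded by Lemma 1. Blaschke's selection theorem gives a limit chain with $\mathcal K_{t+1}\supseteq\Phi\mathcal K_t$ and $\varphi(\mathcal K_t)=1$. Strict monotonicity forces $\mathcal K_{t+1}=\Phi\mathcal K_t$. Hence
$$\mathcal K_{\nu_0}=U_1^{\nu_0}\mathcal K_0+\sum_{t=0}^{\nu_0-1}\beta h_{\mathcal K_t}(e_1)\,U_1^{\nu_0-1-t}[-e_1,e_1].$$

We have $h_{\mathcal K_t}(e_1)\ge2^{-t}h_{\mathcal K_0}(R^{-t}e_1)$. This is positive for all but at most one $t$, because $\mathcal K_0\ne\{0\}$. The segments in the sum have distinct directions, and each nonzero, nonhorizontal one contributes its own kink. Kinks of convex functions cannot cancel. Thus $\mathcal K_{\nu_0}$ has at least $\nu_0-2>m_0$ kinks, contradicting Lemma 2.

*Step 2:* Choose a multiple $\nu$ of $\nu_0$ with $c_0\theta^{\nu/\nu_0}\ge8$. If all $\ell(\mathcal S_t)\le r$, then $\operatorname{core}\mathcal S_{t+1}\supseteq\Phi(\operatorname{core}\mathcal S_t)$. The closed convex hulls of the cores satisfy the same inclusions and have the same values of $\ell$. Step 1 and Lemma 1 give $\ell(\mathcal S_\nu)\ge4\ell(\mathcal S_0)$.

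Using $U_1$ alone gives $\ell(\mathcal S_{t+1})\ge\frac12\min\{\ell(\mathcal S_t),r\}$. So if some $\ell(\mathcal S_t)$ exceeds $r$, then $\ell(\mathcal S_\nu)\ge2^{-\nu}r$. This proves (5). ∎

## Appendix C: Proof of Proposition 4

Put $\mathcal X=\{x:C_jx\in\mathcal V_j\text{ for all }j\}$. Apply John's theorem to $\mathcal X$ modulo $\bigcap_j\ker C_j$, and to $B\mathcal W$ within its span. This gives matrices $H$ and $\bar B$ with
$$\mathcal X\subseteq\{x:\|Hx\|\le1\}\subseteq\sqrt n\,\mathcal X,\qquad B\mathcal W\subseteq\bar B\mathbb D\subseteq\sqrt n\,B\mathcal W.\tag{8}$$

The pair $(A,H)$ is detectable and $(A,\bar B)$ is controllable. The steady-state Kalman predictor with unit noise covariances [16] therefore has covariance $P\succ0$, gain $K=APH^\top(I+HPH^\top)^{-1}$, and Schur stable $F=A-KH$. Choose coordinates with $P=I$, and put $\Gamma=[\bar B\ K]$. The Riccati equation and the gain formula become
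$$FF^\top+\Gamma\Gamma^\top=I,\qquad K=FH^\top.\tag{9}$$

*Step 1: Triangular estimates.* Use a complex orthonormal basis in which $F$ is lower triangular, with diagonal entries $\lambda_i$. Put $s_i=(1-|\lambda_i|^2)^{1/2}$. By (9), row $i$ of $\Gamma$ has norm at most $s_i$.

For $j<i$, the principal submatrix $S$ of $F$ on $\{j,i\}$ is a contraction. Thus
$$0\le\det(I-SS^*)=s_i^2s_j^2-|F_{ij}|^2.$$
Let $\alpha_i(x)$ be $s_i$ times the modulus of the $i$th coordinate of $x$. Since $s_i^2\le2(1-|\lambda_i|)$,
$$\alpha_i(Fx+\Gamma\omega)\le|\lambda_i|\alpha_i(x)+2(1-|\lambda_i|)\Big(\|\omega\|+\sum_{j<i}\alpha_j(x)\Big).\tag{10}$$

*Step 2: The enclosure.* Choose $\chi_k\in\bigcap_j\mathcal X_k^j$. Set $\hat x_0=0$ and
$$\hat x_{k+1}=A\hat x_k+KH(\chi_k-\hat x_k),$$
$$r_{k+1,i}=|\lambda_i|r_{k,i}+2(1-|\lambda_i|)\Big(\sqrt5+\sum_{j<i}r_{k,j}\Big).$$
Let $\mathcal P_k=\{x\in\mathbb R^n:\alpha_i(x-\hat x_k)\le r_{k,i}\text{ for all }i\}$, with initial radii large enough that $\mathcal P_0\supseteq\mathcal X^{\rm in}$.

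If $\|H(x-\chi_k)\|\le2$ and $w\in\mathcal W$, then
$$Ax+Bw-\hat x_{k+1}=F(x-\hat x_k)+Bw+KH(x-\chi_k)=F(x-\hat x_k)+\Gamma\omega$$
for some $\|\omega\|\le\sqrt5$. By (10),
$$A\big(\mathcal P_k\cap\{x:\|H(x-\chi_k)\|\le2\}\big)+B\mathcal W\subseteq\mathcal P_{k+1}.\tag{11}$$
The cylinder in (11) contains $\bigcap_j\mathcal X_k^j$, so the required recursion holds.

By induction on $i$, $r_{k,i}\to2\sqrt5\cdot3^{i-1}<2\cdot3^n$. Hence $\mathcal P_k-\hat x_k\subseteq3^n\Pi$ for large $k$, where
$$\Pi=\{x\in\mathbb R^n:\alpha_i(x)\le2\cdot3^{n-i}\text{ for all }i\}.$$

*Step 3: Comparison with $\mathcal R_k$.* The estimate (10) for $F^\top$, with $\omega=0$ and the order of indices reversed, gives $F^\top\Pi\subseteq\Pi$. On $\Pi$ we have $\|\Gamma^\top x\|\le\sum_i\alpha_i(x)<3^n$.

For $x\in\Pi/(\sqrt n\,3^n)$, put $x_t=(F^\top)^{k-t}x$. By (9),
$$x_{t+1}=Ax_t+\bar B\bar B^\top x_{t+1},\qquad Hx_t=K^\top x_{t+1}.$$
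Since $\|\Gamma^\top x_{t+1}\|\le1/\sqrt n$, (8) shows that the process noise is admissible and that $x_t\in\mathcal X$ for $t<k$. For large $k$ we also have $x_0\in\mathcal X^{\rm in}$, uniformly in $x$. Thus $\Pi\subseteq\sqrt n\,3^n\mathcal R_k$. Together with Step 2, this proves the claim. ∎

## Appendix D: Proof of Theorem 1

Let $f,g$ range over $\mathbb R^2$-valued polynomials in $t$ of degree at most 2, identified with their coefficients. Write $(Jf)(t)=f(t+1)$, and let $[f]$ be the coefficient of $t^2$. Take the split system with $\sigma=0$, $z=(f,g,s)$, $s,\zeta\in\mathbb R^2$, and
$$T_1z=(Jg,\,U_1f,\,0),\qquad T_2z=(0,\,U_2f,\,[g]),\qquad \Theta z=s.$$
Here $n_z=14$. If $|M|=L=1$, then $n=5\cdot14+2=72$.

*Step 1: The exact filter is bounded.* Let $\mathcal K_k(t)$ be the closed convex hull of the values $f(t)$ over $(f,g,s)\in\mathcal Z_k$. Two applications of (4) give
$$\mathcal K_{k+2\tau}(t)\subseteq\Phi\mathcal K_k(t+1).$$
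Also $\mathcal K_k(0)\subseteq2\mathbb I$. By Lemma 1, $\mathcal K_k(-j)$ is bounded by an absolute constant for all integers $0\le j\le k/(2\tau)$. With $j=\lfloor k/(4\tau)\rfloor$, we obtain
$$[f]=\frac{f(0)-2f(-j)+f(-2j)}{2j^2}=O(k^{-2})$$
on $\mathcal Z_k$, uniformly over runs. By (4), the same order holds for $[g]$, and then for $s$.

By (6), the $\zeta$-diameter of $\mathcal B_a(k)$ increases by at most $O(k^{-2})$ at step $k$, so it stays bounded. The $\xi$-diameter is bounded by the direct measurement of $\xi$. Applying (6) along paths from $a$ proves (i) for every sensor.

*Step 2: Available moves.* Fix a finite-complexity implementation in the zero run. By Proposition 2(ii), each pair below, if present in $\mathcal Y_k$ with a common $\zeta$, produces the stated element of $\mathcal Y_{k+\tau}$:
$$(f_1,0,0),\ (f_2,0,0)\ \mapsto\ (0,U_1f_1+U_2f_2,0),\tag{12}$$
$$(0,g_1,0),\ (0,g_2,0)\ \mapsto\ (Jg_1,0,[g_2]),\tag{13}$$
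$$(f,0,s),\ (0,0,s)\ \mapsto\ (0,U_1f,0).\tag{14}$$
Moves (12) and (13) preserve $\zeta$, and (14) replaces it by $\zeta+s$. The size conditions hold whenever all vector coefficients of the inputs have norm at most $1/6$. Indeed, $\|U_1\|=1/2$, $\|U_2\|\le1$, and $J$ multiplies the largest coefficient norm by at most 3.

Call $\zeta$ *active at time $k$* if $((f,0,0),\zeta)\in\mathcal Y_k$ for all sufficiently small $f$. The value 0 is active at time 1. Since $JU_1$ is invertible, (12) and (13) show that a value active at $k$ is active at $k+2\tau$.

*Step 3: The leading coefficient does not decay.* Let $\zeta$ be active at $k_0$. For an integer $j_*$, put $\psi_j(t)=(t+j-j_*)^2$ and
$$\mathcal S_j=\{v\in\mathbb R^2:((v\psi_j,0,0),\zeta)\in\mathcal Y_{k_0+2\tau j}\},\qquad0\le j\le j_*.$$
These sets belong to one representation, independent of $\zeta$, $k_0$ and $j_*$. Let $\nu$ be given by Proposition 3 for it.

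We have $J\psi_j=\psi_{j+1}$, and the coefficients of $\psi_j$ have modulus at most $(1+j_*-j)^2$. Moves (12) and (13), the latter with $g_2=0$, give
$$\mathcal S_{j+1}\supseteq\Phi(\mathcal S_j\cap r_j\mathbb D),\qquad r_j=\frac1{9(1+j_*-j)^2}.$$
Take $j_*=\mu\nu$ and apply (5) to the $\mu$ consecutive windows:
$$\ell(\mathcal S_{j_*})\ge\min\Big\{4^\mu\ell(\mathcal S_0),\ \min_{1\le l\le\mu}\frac{4^{l-1}2^{-\nu}}{9(1+l\nu)^2}\Big\}.$$

Activity at $k_0$ gives $\ell(\mathcal S_0)\ge\epsilon/(1+\mu\nu)^2$, with $\epsilon>0$ independent of $\mu$. The first term therefore tends to infinity with $\mu$. Since $4^{l-1}\ge l^2$, the second term is at least $2c_*$, where
$$c_*=\frac{2^{-\nu}}{18(1+\nu)^2}.$$
So there are a time $k$ at which $\zeta$ is active and a vector $v$ with $\|v\|=c_*$ such that $((\pm vt^2,0,0),\zeta)\in\mathcal Y_k$.

*Step 4: The integrator drifts.* Put $s=\pm U_1v$, with either sign.

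1. By (12), $\mathcal Y_{k+\tau}$ contains $(0,st^2,0)$ and all small $(0,g,0)$, at the value $\zeta$.
2. By (13), $\mathcal Y_{k+2\tau}$ contains $(f,0,s)$ for all small $f$, at $\zeta$.
3. By (14), $\mathcal Y_{k+3\tau}$ contains all small $(0,g,0)$, at $\zeta+s$.
4. By (13), $\zeta+s$ is active at $k+4\tau$.

For one of the signs, $\|\zeta+s\|^2\ge\|\zeta\|^2+c_*^2/4$. As $c_*$ does not depend on $\zeta$, there are active values of arbitrarily large norm.

By Proposition 2(iii), $x(0,\zeta)$ lies in every belief when $\zeta$ is active. This state is fixed by $A$ and agrees with zero measurements, so it stays in every belief thereafter. So does the origin. This proves (ii). ∎

## Appendix E: Proof of Theorem 2

*Step 1: (a) implies (b) and (c).* Let $i_0$ be a fusion center. Then $\mathcal B_{i_0}(k)\subseteq\mathcal B_j(k)$ for every $j$. Since $G$ is undirected, $i_0\in\mathcal M_i$ for every $i$. Therefore
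$$\mathcal B_i(k)=\mathcal B_{i_0}^-(k)\cap\bigcap_{j\in\mathcal M_i}\mathcal X_k^j.\tag{15}$$
For $i=i_0$ this is the centralized recursion. Hence $\mathcal B_{i_0}^-(k)$ is the set of states consistent with all measurements before time $k$. All distances in $G$ are at most 2, so (15) equals $\mathcal B_i^*(k)$. Statement (b) gives (c) with $c=1$.

*Step 2: (a) implies (d).* Put $\mathcal X^{(i)}=\{x:C_jx\in\mathcal V_j\text{ for all }j\in\mathcal M_i\}$. Choose $H_i$ for this set as in (8), and choose $\chi_k^i\in\bigcap_{j\in\mathcal M_i}\mathcal X_k^j$. For $i=i_0$, use $H$ and $\chi_k$ from Appendix C. Define
$$\hat{\mathcal B}_i(k)=\mathcal P_k\cap\{x:\|H_i(x-\chi_k^i)\|\le2\}.$$
Sensor $i$ needs only its neighbors' current measurements and the set $\mathcal P_k$, which $i_0$ computes. By (11) and $i_0\in\mathcal M_i$, these sets satisfy (2).

Since $4\sqrt n\le2c_n$, for large $k$ we have
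$$\hat{\mathcal B}_i(k)-\hat{\mathcal B}_i(k)\subseteq2c_n(\mathcal R_k\cap\mathcal X^{(i)}).$$
By (15), $\mathcal R_k\cap\mathcal X^{(i)}$ is the symmetric set $\mathcal B_i(k)$ of the zero run. This proves (d).

In the remaining steps, $G$ is any strongly connected graph without a fusion center. We use regular split systems, presented in the state coordinates obtained by replacing $z$ with $z/\sigma$. Diameters refer to these coordinates, while $\mathcal Z_k$ and $\mathcal Y_k$ retain the unscaled $z$. All other blocks have bounded diameter in $\mathcal B_i$ and $\mathcal B_i^*$, independently of $\sigma$.

*Step 3: (c) fails.* Take $n_z=1$, $T_1=1$ and $T_2=-1$. Algorithm 1 is itself an implementation. Proposition 2(ii), with $z_2=0$, gives $[-\frac12,\frac12]\subseteq\mathcal Y_{1+j\tau}$ for all $j$. By Proposition 2(iii), $\bar D_a(\mathcal B)\ge1/\sigma$.

The precise measurements involving $u$ at time $k$ sum to $z_{k+\tau}$, up to an error of at most $N\sigma$. All of them can reach $a$ by time $k+\tau$. Thus $\bar D_a(\mathcal B^*)$ stays bounded as $\sigma\to0$.

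*Step 4: (d) fails.* Take $n_z=2$ and $T_j=\gamma U_j$. Fix a representation, and enlarge it to contain all affine images of its members. The possible sets $\mathcal Y_k$ and their dilates then belong to one planar representation, independent of $\gamma$ and $\sigma$. Take $\nu$ from Proposition 3, and fix $\gamma\in(0,1)$ with $\gamma^\nu\ge1/2$.

Let $\varphi_k$ be the value of $\varphi$ on the closed convex hull of $\mathcal Z_k$. By (4) and Lemma 1,
$$\varphi_{k+\tau}\le\gamma\varphi_k+2N\sigma\varphi(\mathbb I).$$
Hence $\bar D_a(\mathcal B)$ is bounded independently of $\sigma$.

For an implementation in the representation, put $\mathcal S_j=\mathcal Y_{1+j\tau}$. Proposition 2 gives $\mathcal S_{j+1}\supseteq\gamma\Phi(\mathcal S_j\cap\frac12\mathbb D)$, and so $\ell(\mathcal S_j)>0$ for all $j$.

Suppose $\ell(\mathcal S_j)\le1/4$ for all large $j$. Apply Proposition 3 with $r=1/2$ to the sets $\gamma^{-t}\mathcal S_{j+t}$, $0\le t\le\nu$. For all large $j$ it gives
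$$\ell(\mathcal S_{j+\nu})\ge4\gamma^\nu\ell(\mathcal S_j)\ge2\ell(\mathcal S_j),$$
a contradiction. Thus $\ell(\mathcal S_j)>1/4$ infinitely often, and Proposition 2(iii) gives $\bar D_a(\hat{\mathcal B})\ge1/(2\sigma)$. Letting $\sigma\to0$ disproves (d).

When $|M|=L=1$, the order is $5n_z$, which gives $n=5$ in Step 3 and $n=10$ in Step 4. ∎

## Appendix F: Proof of Theorem 3

For a polytope $\mathcal S$, let $\operatorname{xc}(\mathcal S)$ be the least number of inequalities in a linear description of $\mathcal S$ that may use auxiliary variables and equations. It is subadditive under intersection and does not increase under linear images or sections. A constrained zonotope with $n_g$ generators has $\operatorname{xc}\le2n_g$.

We use two results of [12, Theorem 1 and Section 3].

- If $\mathcal S$ contains given points and satisfies given linear inequalities, then $\operatorname{xc}(\mathcal S)+1$ is at least the nonnegative rank of the matrix of slacks of those points in those inequalities.
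- Let a nonnegative matrix be indexed by pairs of subsets of $\{1,\dots,m\}$. If its entries equal 2 on disjoint pairs and 1 on pairs with exactly one common element, then its nonnegative rank is $2^{\Omega(m)}$.

Identify multilinear polynomials of degree at most 2 on $\Omega=\{\pm1\}^m$ with their $d=O(m^2)$ coefficients. Let $\pi_l$ act on polynomials by reversing the sign of the $l$th variable. Put
$$\mathcal Q=\{f:|f(\omega)|\le1\text{ for all }\omega\in\Omega\},\qquad \gamma=\frac{2m^2}{2m^2+1}.$$
The set $\mathcal Q$ is invariant under every $\pi_l$. It lies in $\mathbb I$, because each coefficient is a signed average of values.

**Lemma 3.** *If a polytope $\mathcal S\supseteq\mathcal Q$ satisfies $2^{-m}\sum_\omega\max_{f\in\mathcal S}f(\omega)\le1/\gamma$, then $\operatorname{xc}(\mathcal S)\ge2^{c_1m}$ for large $m$, where $c_1>0$ is absolute.*

*Proof:* Each maximum is at least 1. By Markov's inequality, at least half of them are at most $1+m^{-2}$. Some $m+1$ sign changes of this half cover the cube, since independent random choices leave at most $2^m2^{-m-1}<1$ points uncovered on average.

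Intersect the corresponding $m+1$ copies of $\mathcal S$. The result $\mathcal S'$ contains $\mathcal Q$, satisfies $f(\omega)\le1+m^{-2}$ for all $\omega$, and has $\operatorname{xc}(\mathcal S')\le(m+1)\operatorname{xc}(\mathcal S)$.

For $E\subseteq\{1,\dots,m\}$, the function
$$f_E(\omega)=1-m^{-2}\Big(1-\sum_{l\in E}\frac{1-\omega_l}2\Big)^2$$
belongs to $\mathcal Q$. If $E'$ is the set of negative coordinates of $\omega$, its slack at $\omega$ is $m^{-2}\big(1+(1-|E\cap E'|)^2\big)$. The two cited results now apply. ∎

*Step 1: The system.* Let $z=(f_0,\dots,f_{2m};f_1',\dots,f_m')$ be a list of such polynomials. The blocks of $T_1z$ and $T_2z$ are as follows, for $1\le l\le m$.

| Block | $T_1z$ | $T_2z$ |
|---|---|---|
| $f_0$ | $\gamma f_{2m}$ | $0$ |
| $f_l$ | $f_{l-1}$ | $0$ |
| $f_l'$ | $0$ | $\pi_lf_{l-1}$ |
| $f_{m+l}$ | $\frac12f_{m+l-1}$ | $\frac12\pi_lf_{m+l-1}$ |

Put $\Lambda z=(f_l-f_l')_{l=1}^m$ and $\eta(x)=f_0(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Let $\mathcal E$ consist of the $z$ that vanish outside the block $f_0$ and satisfy $f_0(\mathbf 1)=0$. This split system is regular for $\sigma>0$, and it has the stated order and entries. Both $T_j$ map $\mathbb I$ into itself.

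*Step 2: The exact filter.* Let $\Omega_l=\{\omega:\omega_j=1\text{ for all }j>l\}$, so that $\Omega_l$ is the whole cube for $l\ge m$. Put
$$t_l(k)=\sup\{|f_l(\omega)|:z\in\mathcal Z_k,\ \omega\in\Omega_l\},\qquad\delta=(2N+2)d\sigma.$$
Proposition 1 gives
$$t_l(k+\tau)\le t_{l-1}(k)+\delta\quad(1\le l\le2m),\qquad t_0(k+\tau)\le\gamma t_{2m}(k)+\delta.$$
For $1\le l\le m$, note that (4) bounds $f_l$ on $\Omega_{l-1}$ and bounds $f_l'$ on $\Omega_l\setminus\Omega_{l-1}$. Their values differ by at most $2d\sigma$, by the bound on $\Lambda\mathcal Z_{k+\tau}$. The other cases follow directly from (4).

Since $t_0(k)\le2d$ for all $k$, iteration gives
$$t_0(k)\le2d\,\gamma^{\lfloor k/((2m+1)\tau)\rfloor}+(2m^2+1)(2m+1)\delta.$$
This proves (i).

*Step 3: The implementation.* Let $\iota_lf$ be the vector with $f_l=f$, with $f_l'=f$ if $1\le l\le m$, and with all other blocks zero. Then $\Lambda\iota_lf=0$. In the zero run, define the symmetric polytopes
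$$\mathcal S_l(k)=\{f\in\tfrac12\mathbb I:\ \pm\iota_lf\in\mathcal Y_k\}.$$
If the beliefs have at most $2^{cm}$ generators, then $\operatorname{xc}(\mathcal S_l(k))=O(N2^{cm}+n)$. For $c=c_1/2$ and large $m$, this is below the bound of Lemma 3.

For $1\le l\le m$, Proposition 2(ii) gives
$$\mathcal S_l(k+\tau)\supseteq\mathcal S_{l-1}(k)\cap\pi_l\mathcal S_{l-1}(k),\tag{16}$$
$$\mathcal S_{m+l}(k+\tau)\supseteq\tfrac12\mathcal S_{m+l-1}(k)+\tfrac12\pi_l\mathcal S_{m+l-1}(k).\tag{17}$$

Suppose $\mathcal S_0(k)\supseteq\frac12\mathcal Q$, as is true for $k=1$. By (16), $\mathcal S:=2\mathcal S_m(k+m\tau)$ contains $\mathcal Q$. By (17) and Lemma 3,
$$\max_{f\in\mathcal S_{2m}(k+2m\tau)}f(\mathbf 1)\ \ge\ \frac12\cdot2^{-m}\sum_\omega\max_{f\in\mathcal S}f(\omega)\ >\ \frac1{2\gamma}.$$

By convexity and symmetry, for each $\tilde f\in\frac12\mathcal Q$ there is $f\in\mathcal S_{2m}(k+2m\tau)$ with $\gamma f(\mathbf 1)=\tilde f(\mathbf 1)$. Then $\iota_0\tilde f\in T_1\iota_{2m}f+\mathcal E$. Proposition 2(ii), with $z_2=0$, yields
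$$\mathcal S_0(k+(2m+1)\tau)\supseteq\tfrac12\mathcal Q.$$

By induction, $\mathcal S_0(k)$ contains the constant polynomials $\pm\frac12$ for infinitely many $k$. Proposition 2(iii) now gives (ii). ∎
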